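\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{An Averaging Proof of the Smoothing Theorem for\\ Caputo Fractional Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shin, Darbon and Karniadakis that Caputo fractional gradient descent (CFGD) follows the steepest descent direction of a smoothed objective function. We take one ordinary Taylor expansion and average it over the unit interval. One side becomes the CFGD direction, and the other becomes the derivative of the smoothing. The argument treats both fractional orders and both sides of the terminal at once, uses only the definition of the Caputo derivative, and shows along the way that the series defining the smoothing converges. The same average gives the quadrature formula for CFGD and, for least squares problems, convergence to a Tikhonov regularized solution.
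\end{abstract}

\section{Introduction}

Gradient descent has a clear geometric meaning: every step goes in the direction in which the objective decreases fastest. Fractional gradient methods replace the gradient by a nonlocal derivative, usually that of Caputo \cite{Caputo}, and this meaning is no longer evident. Even their stationary points may differ from those of the objective \cite{Wei}. The main theorem of Shin, Darbon and Karniadakis \cite[Theorem 2.3]{SDK} restores the geometry. It identifies the direction of their Caputo fractional gradient descent (CFGD) with the derivative of a smoothing of the objective, obtained by multiplying the Taylor coefficients by explicit ratios of Gamma functions.

We first recall the related work. The proof in \cite[Appendices A and B]{SDK} integrates by parts infinitely often to expand Caputo derivatives in series. It needs four expansions, since there are two orders and two sides of the terminal. Two are written out, two are left to the reader, and the remainders are not estimated. The theorem is quoted by Aggarwal \cite{Agg}, and in second-order form in \cite{SA,SAGR}, with reference to the original authors. The method is extended to Adam in \cite{SDK2}. We have not examined the proofs in that paper, and our comparisons refer to \cite{SDK}.

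The ingredients we use are known. Rescaling the Caputo integral to a fixed interval is used for quadrature in \cite[Appendix C]{SDK}, though not in the proof of the smoothing theorem. The Caputo derivative divided by that of the identity is called the L-fractional derivative. Jornet \cite[Sections 3 and 5]{Jornet} gives its action on power series and writes it as an expectation under the Beta$(1,1-\alpha)$ law; see also \cite{Jornet2,BLSV}. This is the closest earlier work, and it essentially contains the special case $\beta=0$, $x>c$ of Theorem~\ref{thm:main}. The moments of that law are instances of Euler's Beta integral.

Our contribution is to arrange these ingredients so that the full theorem is the average of a single elementary identity, namely the expansion of
\[
f'(c+sh)+\beta h f''(c+sh), \qquad h=x-c,
\]
in powers of $s\in[0,1]$. This simplifies the proof in three ways.
\begin{itemize}
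\item There is no infinite sequence of integrations by parts, and hence no remainder to control. The only limit is that of an ordinary power series inside its interval of convergence.
\item One expansion replaces four. The signs and the fractional power of $|x-c|$ cancel before any series is integrated. By comparison, replacing the integrations by parts in \cite{SDK} with the textbook power rule would still leave a fractional power series for each order and each side, to be normalized and recombined.
\item Convergence of the series defining the smoothing, which is implicit in \cite{SDK}, follows with no estimate of its coefficients.
\end{itemize}

Section~\ref{sec:setup} states the theorem and its consequences in several variables, and Section~\ref{sec:quad} treats least squares problems. The complete proof of the theorem is in Appendix~\ref{app:main} and depends only on Definition~\ref{def:caputo}. The error bounds in \cite{SDK} for the adaptive variants of CFGD are separate results, which we do not revisit.

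\section{Problem Setup and Method}\label{sec:setup}

Throughout, $\alpha\in(0,1)$ and $\beta\in\R$ are fixed, and $I(z)=z$ is the identity map of $\R$.

\subsection{Caputo Fractional Derivative}

Only the orders $\alpha$ and $1+\alpha$ are needed, and they have the same kernel.

\begin{definition}\label{def:caputo}
Let $x\ne c$ be real numbers, let $n\in\{1,2\}$, and let $g$ be of class $C^n$ on the segment joining $c$ and $x$. The Caputo derivative of $g$ of order $n-1+\alpha$ with terminal $c$ is
\begin{equation}\label{eq:caputo}
D_c^{\,n-1+\alpha}g(x)=\frac{(\sgn(x-c))^n}{\Gamma(1-\alpha)}
\int_{\min(c,x)}^{\max(c,x)}\frac{g^{(n)}(t)}{|x-t|^{\alpha}}\,dt .
\end{equation}
\end{definition}

This is the left derivative for $x>c$ and the right derivative for $x<c$, with the sign conventions of \cite{SDK}. An equivalent two-sided formula appears in \cite[Definition 3]{Agg}.

\subsection{The Smoothing Theorem}

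The following is \cite[Theorem 2.3]{SDK}, with the interval of validity of the Taylor expansion made explicit. When the expansion holds on all of $\R$, we have $\rho=\infty$ and the conclusion holds for every $x\neq c$.

\begin{theorem}\label{thm:main}
Let $c\in\R$ and $0<\rho\le\infty$. Suppose that $f:\R\to\R$ equals its Taylor series about $c$ on $(c-\rho,c+\rho)$. Define
\begin{equation}\label{eq:F}
F(z)=f(c)+f'(c)(z-c)+\sum_{k=2}^\infty C_{k,\alpha,\beta}\frac{f^{(k)}(c)}{k!}(z-c)^k,
\end{equation}
where
\[
C_{k,\alpha,\beta}=\frac{\Gamma(2-\alpha)\Gamma(k)}{\Gamma(k+1-\alpha)}
+\beta\,\frac{\Gamma(2-\alpha)\Gamma(k)}{\Gamma(k-\alpha)} .
\]
Then \eqref{eq:F} converges for $|z-c|<\rho$, and for $0<|x-c|<\rho$,
\begin{equation}\label{eq:main}
F'(x)=\frac{D_c^{\alpha}f(x)+\beta\,|x-c|\,D_c^{1+\alpha}f(x)}{D_c^{\alpha}I(x)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
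\end{proof}

Subtracting a positive multiple of the right side of \eqref{eq:main} from $x$ is therefore a steepest descent step for the smoothing $F$.

\begin{remark}
The condition $|x-c|<\rho$ cannot be dropped. Take $c=\beta=0$, and let $f(z)=e^{-1/(z-1)}$ for $z>1$ and $f(z)=0$ otherwise. Then $F\equiv0$, whereas $D_0^\alpha f(x)>0$ for $x>1$. The example also shows that the expansions in \cite[Proposition A.2]{SDK}, stated there for all $f\in C^\infty(\R)$, need a further hypothesis to make the remainders vanish.
\end{remark}

\subsection{Caputo Fractional Gradient Descent}

For $f\in C^2(\R^d)$ and $\x\in\R^d$, let $f_{j,\x}(z)=f(\x+(z-x_j)e_j)$, where $e_j$ is the $j$-th coordinate vector. Given $\bc\in\R^d$, let $\bd(\x)_j$ be the right side of \eqref{eq:main} for the function $f_{j,\x}$, the terminal $c_j$ and the point $x_j$. If $x_j=c_j$, put $\bd(\x)_j=\partial_jf(\x)$; by \eqref{eq:quadrature} below, this is the continuous extension. The CFGD iteration of \cite{SDK} is
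\begin{equation}\label{eq:cfgd}
\x^{(k+1)}=\x^{(k)}-\eta_k\,\bd(\x^{(k)}),\qquad k=0,1,\dots
\end{equation}
The next statement concerns a single step, so it also applies when $\alpha$, $\beta$ and $\bc$ vary with $k$.

\begin{corollary}\label{cor:direction}
Fix $\x$ and put $h_j=x_j-c_j$. Then
\begin{equation}\label{eq:quadrature}
\bd(\x)_j=(1-\alpha)\int_0^1\big[f_{j,\x}'(c_j+sh_j)+\beta h_jf_{j,\x}''(c_j+sh_j)\big](1-s)^{-\alpha}\,ds .
\end{equation}
Suppose also that each $f_{j,\x}$ satisfies the hypothesis of Theorem~\ref{thm:main} about $c_j$ with a radius larger than $|h_j|$, and let $F_j$ be its smoothing. Then $\bd(\x)$ is the gradient of $\mathbf z\mapsto\sum_jF_j(z_j)$ at $\mathbf z=\x$.
\end{corollary}
\begin{proof}
For $h_j\ne0$, formula \eqref{eq:quadrature} is \eqref{eq:left}, whose derivation uses only two continuous derivatives, and $\bd(\x)_j=F_j'(x_j)$ is \eqref{eq:main}. For $h_j=0$, all these quantities equal $\partial_jf(\x)$.
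\end{proof}

With $s=(1+u)/2$, formula \eqref{eq:quadrature} becomes the Gauss--Jacobi form of \cite[Theorem 2.4]{SDK}. Both occurrences of $|x_j-c_j|$ in that statement should be read as $x_j-c_j$.

\section{Convergence Analysis: Quadratic Functions}\label{sec:quad}

Let $f(\x)=\frac12\|W^\top\x-y\|^2$, where $W\in\R^{d\times m}$ and $y\in\R^m$. Write
\[
A=(a_{ij})=WW^\top,\qquad \Lambda=\diag(a_{11},\dots,a_{dd}),\qquad
\gamma=\beta-\frac{1-\alpha}{2-\alpha},
\]
and consider the Tikhonov functional
\[
T(\x)=f(\x)+\frac\gamma2(\x-\bc)^\top\Lambda(\x-\bc).
\]
With fixed parameters, CFGD for $f$ is ordinary gradient descent for $T$. This gives the following corrected form of \cite[Theorem 3.2]{SDK}.

\begin{theorem}\label{thm:lsq}
We have $\bd=\nabla T$. Suppose that $A+\gamma\Lambda$ is positive definite, with largest eigenvalue $\sigma$ and condition number $\kappa$, and let $\x^*_{\rm Tik}$ minimize $T$. If $\eta_k=\eta/\sigma$ with $0<\eta<2$, the iterates \eqref{eq:cfgd} satisfy
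\[
\|\x^{(k)}-\x^*_{\rm Tik}\|^2\le q^{2k}\,\|\x^{(0)}-\x^*_{\rm Tik}\|^2,
\qquad q=\max\{|1-\eta|,\,|1-\eta/\kappa|\}<1 .
\]
If $\eta\le2-1/\kappa$, then $q^2\le1-\eta/\kappa$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lsq}.
\end{proof}

\begin{remark}
In \cite{SDK} the bound is stated with $|1-\eta/\kappa|^k$ in place of $q^{2k}$ for all $0<\eta<2$. That form can fail for large steps. Take $W=\diag(2,1)$, $y=\bc=0$, $\gamma=0$, $\eta=1.9$ and $\x^{(0)}=e_1$. Then $\x^*_{\rm Tik}=0$ and $\|\x^{(1)}\|^2=0.81$, while $|1-\eta/\kappa|=0.525$.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $\varphi\in C[0,1]$, define the average
\[
\av{\varphi}=(1-\alpha)\int_0^1\varphi(s)(1-s)^{-\alpha}\,ds,
\qquad\text{so that }\av{1}=1 .
\]
For $m\ge1$, the function $s^m(1-s)^{1-\alpha}$ vanishes at $0$ and $1$. Hence its derivative $\big(ms^{m-1}-(m+1-\alpha)s^m\big)(1-s)^{-\alpha}$ has integral zero, and by induction
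\begin{equation}\label{eq:moments}
\av{s^m}=\frac{m}{m+1-\alpha}\av{s^{m-1}}=\frac{\Gamma(2-\alpha)\,m!}{\Gamma(m+2-\alpha)} .
\end{equation}
The last expression is also correct for $m=0$.

Put $h=x-c$, where $0<|h|<\rho$. The Taylor series of $f'$ and $f''$ give
\begin{equation}\label{eq:taylor}
f'(c+sh)+\beta hf''(c+sh)
=f'(c)+\sum_{k=2}^\infty\big[s^{k-1}+\beta(k-1)s^{k-2}\big]\frac{f^{(k)}(c)}{(k-1)!}h^{k-1},
\end{equation}
uniformly for $s\in[0,1]$. We average both sides.

\emph{Left side.} The substitution $t=c+sh$ in \eqref{eq:caputo} gives
\[
D_c^{\,n-1+\alpha}g(x)=(\sgn h)^n K\av{g^{(n)}(c+sh)},
\qquad K=\frac{|h|^{1-\alpha}}{\Gamma(2-\alpha)}>0 .
\]
In particular $D_c^\alpha I(x)=K\sgn h$. Since $|h|/\sgn h=h$, we obtain
\begin{equation}\label{eq:left}
\av{f'(c+sh)+\beta hf''(c+sh)}
=\frac{D_c^{\alpha}f(x)+\beta\,|h|\,D_c^{1+\alpha}f(x)}{D_c^{\alpha}I(x)} .
\end{equation}

\emph{Right side.} The convergence is uniform and the weight is integrable, so we may average term by term. By \eqref{eq:moments}, the square bracket in \eqref{eq:taylor} has average $C_{k,\alpha,\beta}$. Thus the series
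\[
f'(c)+\sum_{k=2}^\infty C_{k,\alpha,\beta}\frac{f^{(k)}(c)}{(k-1)!}h^{k-1}
\]
converges to \eqref{eq:left} whenever $0<|h|<\rho$. It is the termwise derivative of the power series \eqref{eq:F}, so the two have the same radius of convergence. Hence \eqref{eq:F} converges for $|z-c|<\rho$, and $F'(x)$ equals \eqref{eq:left}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lsq}}\label{app:lsq}

\begin{proof}
For quadratic $f$, the square bracket in \eqref{eq:quadrature} equals $\partial_jf(\x)+(s-1+\beta)a_{jj}h_j$. Since $\av{s}=1/(2-\alpha)$, its average is $\partial_jf(\x)+\gamma a_{jj}h_j=\partial_jT(\x)$. Therefore
\[
\bd(\x)=\nabla T(\x)=(A+\gamma\Lambda)(\x-\x^*_{\rm Tik}).
\]
Each step of \eqref{eq:cfgd} multiplies $\x^{(k)}-\x^*_{\rm Tik}$ by the symmetric matrix $\mathrm{Id}-(\eta/\sigma)(A+\gamma\Lambda)$. Its eigenvalues lie in $[1-\eta,\,1-\eta/\kappa]\subset(-1,1)$, which proves the bound.

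If $\eta\le2-1/\kappa$, then $0\le(1-\eta)^2=1-\eta(2-\eta)\le1-\eta/\kappa<1$. It follows that $(1-\eta/\kappa)^2\le1-\eta/\kappa$ as well, and so $q^2\le1-\eta/\kappa$.
\end{proof}

\end{document}
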